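# Sharp Limits on the Alignment Hierarchy in Infinitely Wide ReLU Networks at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lou et al. (2022) attribute the peak of the layerwise kernel alignment in a network of depth $L$ to a balance between forward and backward signal propagation at initialization. This balance selects the layers $l=\Theta(L^{3/5})$. We determine how much of a peak the kernels of that theory can produce. Our setting is an infinitely wide, He-initialized ReLU network at initialization, with inputs on a sphere.

With one output, the alignment of layer $l$ is at most $\sqrt2+\frac12\sqrt{3\pi}+o(1)\approx2.95$ times that of the better outer layer as $l\to\infty$, on every dataset. The constant is optimal at every layer $1\ll l\ll L$.

With several outputs and the centering of Lou et al., arbitrarily pronounced peaks exist. On $n$ separated inputs with balanced classes, every sufficiently pronounced peak lies at $l=\Theta(Ln^{-1/6})$. The possible locations are exactly $1\ll l\ll L^{3/4}$, and the $3/5$ law requires $n=\Theta(L^{12/5})$.

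## 1 Introduction

The layers of a Deep Neural Network (DNN) do not contribute equally to learning. One way to compare them is to split the Neural Tangent Kernel (NTK) of Jacot et al. (2018) into the layer kernels
$$\nabla_{\theta_l}f(x)\,\nabla_{\theta_l}f(x')^T,\qquad 1\le l\le L,$$
where $\theta_l$ holds the parameters of layer $l$. Baratin et al. (2021) measured the alignment $A_l$ of each kernel with the labels, and found that it is largest at an intermediate layer. Lou et al. (2022) named this pattern the *Alignment Hierarchy*.

**The Equilibrium Hypothesis.** A layer kernel is the product of a forward kernel and a backward kernel. For infinitely wide ReLU networks at initialization and $1\ll l\ll L$, Lou et al. showed that these factors degenerate at rates $l^{-2}$ and $(l/L)^3$. Their Equilibrium Hypothesis (EH) places the peak where the two rates agree, at $l=\Theta(L^{3/5})$, on the grounds that these kernels are best conditioned to align with the data. Experiments on trained networks support the prediction, but their theorems do not estimate $A_l$. We ask how far those theorems can be strengthened: how large a peak can these kernels produce, and where can it lie?

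**From entries to spectra.** Rates for individual entries cannot answer this question. Their leading term is constant across pairs of distinct inputs, so it says nothing about the labels, and entrywise errors accumulate as the dataset grows. We need matrix inequalities whose constants do not depend on the data.

**Contributions.** All results concern the infinite width kernels at initialization, with inputs on a sphere.

1. Up to an additive constant kernel, every layer kernel is spectrally equivalent to an explicit combination of the first and last ones, uniformly over datasets and depths (Theorem 1).
2. With one output, the alignment curve is therefore monotone up to an absolute factor. We find the exact largest relative height of a peak at layers $1\ll l\ll L$. It is the same for all of them (Theorem 2).
3. With several outputs and balanced classes, $A_l=O(A_1^{1/3})$, and the exponent is optimal (Theorem 3). On separated inputs, pronounced peaks obey a different equilibrium, $(l/L)^3=\Theta(n^{-1/2})$. The exponent $3/5$ can then be replaced by any number in $(0,3/4)$, and by no other (Theorem 4 and Corollary 1).

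## 2 Layerwise Alignment in Infinitely Wide DNNs

Consider the fully-connected network
$$z_1(x)=W_1x,\qquad z_l(x)=W_l\,\phi(z_{l-1}(x)),\qquad f=z_L\in\mathbb R^o,$$
where $L\ge3$, $\phi$ is the ReLU, and the weights are independent $\mathcal N(0,2/\text{fan-in})$ variables. A dataset has $n\ge2$ distinct inputs $x_i\in\mathbb R^d$ of norm $\sqrt d$, with labels that are not all equal. Both $n$ and $d$ are arbitrary.

We write $u\lesssim v$ for $u=O(v)$ and $u\asymp v$ for $u=\Theta(v)$. The constants are absolute unless stated otherwise.

**Tangent kernels.** Let
$$g(c)=\frac1\pi\left(c\arcsin c+\sqrt{1-c^2}\right)+\frac c2$$
be the ReLU correlation function, and let $g_i$ be its $i$-th iterate, with $g_0(c)=c$. As the width tends to infinity, the normalized tangent kernel of layer $l$ converges to $k_l(x\cdot x'/d)\,I_o$, where
$$k_l(c)=g_{l-1}(c)\prod_{i=l-1}^{L-2}g'(g_i(c))\tag{1}$$
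(Jacot et al., 2018; Yang, 2020). The first factor is the forward kernel and the product is the backward kernel. We work with (1) throughout, and set $K_l=(k_l(x_i\cdot x_{i'}/d))_{i,i'\le n}$.

**Centered kernel alignment.** Let $Y\in\mathbb R^{no}$ be the concatenated labels, $C=I-\frac1{no}\mathbf 1\mathbf 1^T$, and $\tilde Y=CY$. As in Lou et al. (2022),
$$A_l=\frac{\tilde Y^T(K_l\otimes I_o)\tilde Y}{\|C(K_l\otimes I_o)C\|_F\,\|\tilde Y\|^2}.\tag{2}$$

**Definition 1 (Contrast).** The contrast of a dataset at depth $L$ is
$$\chi=\frac{\max_lA_l}{\max(A_1,A_L)}.$$

A large contrast means that the alignment curve has a pronounced interior peak.

## 3 The Size of the Alignment Hierarchy

### 3.1 A spectral decomposition of the tangent kernel

The Taylor coefficients of $g$ are nonnegative, so $k_l(c)=\sum_{p\ge0}a_l(p)c^p$ with $a_l(p)\ge0$. Since $k_1(c)=c\,k_L'(c)$, we have $a_1(p)=p\,a_L(p)$. Define
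$$b_l(p)=\Big(1-\frac lL\Big)\Big(a_1(p)+\frac{l^2}{3\pi^2}\,a_L(p)\Big),\qquad \rho=1+\sqrt{\frac{3\pi}8}.$$

**Theorem 1 (The outer layers control all layers).**

(i) For all $1\le l<L$ and $p\ge1$,
$$a_l(p)\asymp b_l(p),\qquad a_L(p)\asymp\frac{L}{\sqrt p\,(L^2+p)^2}.$$
Moreover, $a_1(0)=0$, and $a_l(0)\asymp(l/L)^3$ for $2\le l\le L$.

(ii) For every $\delta>0$ there is $l_0$ such that, for all $L>l\ge l_0$ and all $p\ge1$,
$$(1-\delta)\,b_l(p)\le a_l(p)\le(\rho+\delta)\,b_l(p).$$

Entrywise powers of a Gram matrix are positive semidefinite. Hence, with
$$K_l^\circ=K_l-a_l(0)\mathbf 1\mathbf 1^T,\qquad B_l=\Big(1-\frac lL\Big)\Big(K_1^\circ+\frac{l^2}{3\pi^2}K_L^\circ\Big),$$
every dataset satisfies
$$c_-B_l\preceq K_l^\circ\preceq c_+B_l,\qquad 1\le l<L.\tag{3}$$
The constants $c_\pm>0$ are absolute. For $l\ge l_0$ they can be taken to be $1-\delta$ and $\rho+\delta$.

The difficulty in Theorem 1 is uniformity in the degree, the layer and the depth at once. We obtain it by propagating complex correlations (Appendix A). The theorems are proved in Appendix B.

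### 3.2 Networks with one output

The theoretical analysis of Lou et al. assumes $o=1$. In this case centering removes the constant term of each kernel, and (3) determines the alignment curve.

**Theorem 2 (Largest possible peak).** Let $o=1$ and $\Lambda=\sqrt2\,\rho=\sqrt2+\frac12\sqrt{3\pi}$.

(i) For every dataset and all $1\le l<L$,
$$A_l\asymp\frac{\ell_0^2A_1+l^2A_L}{\ell_0^2+l^2},\qquad\text{where }\ \ell_0^2=\frac{\|CK_1C\|_F}{\|CK_LC\|_F}.$$
In particular, $\chi$ is bounded by an absolute constant.

(ii) As $l\to\infty$, uniformly over $L>l$ and over datasets,
$$A_l\le(\rho+o(1))\sqrt{A_1^2+A_L^2}\le(\Lambda+o(1))\max(A_1,A_L).$$

(iii) If $l\to\infty$ and $l/L\to0$, then
$$\sup\frac{A_l}{\max(A_1,A_L)}\longrightarrow\Lambda,$$
where the supremum runs over datasets of any size and dimension with labels $\pm1$.

Thus no choice of data gives the layers $\Theta(L^{3/5})$ more than a constant advantage over the outer layers. Their best possible advantage is the same as that of the layers $\log L$ or $L^{0.99}$.

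*Remark 1.* Theorem 2 gives a lower bound on the feature learning behind a higher peak. Suppose that after training, the centered kernel matrices of layers $1$, $l$ and $L$ each lie between $t$ and $\vartheta t$ times their initial value in the semidefinite order, where $t>0$ may depend on the layer. Each alignment then changes by a factor of at most $\vartheta$. A peak of relative height $R$ at layer $l$ therefore requires $\vartheta^2\ge R/(\Lambda+o(1))$.

## 4 Alignment and Sample Size

The experiments of Lou et al. use several outputs. In this section $o\ge2$, the labels are one-hot, and the dataset is *balanced*, meaning that each class has $n/o$ inputs.

The centering in (2) removes one direction, whereas the constant kernel $\mathbf 1\mathbf 1^T\otimes I_o$ has rank $o$. The term $a_l(0)\asymp(l/L)^3$ therefore survives in the denominator and penalizes the late layers. This allows unbounded contrast, within the following limit.

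**Theorem 3 (Cube-root law).** For every balanced dataset and all $1\le l\le L$,
$$A_L\lesssim A_1,\qquad A_l\lesssim A_1^{1/3}.$$
The exponent $1/3$ cannot be increased.

To locate the peak, we use the separation condition of Lou et al. For $\epsilon\in(0,1)$, a dataset is *$\epsilon$-separated* if $x_i\cdot x_{i'}/d\le1-\epsilon$ whenever $i\ne i'$. Let $\mu_1,\dots,\mu_o$ be the class means of the inputs, and let $\mu$ be their average.

**Theorem 4 (Location of the peak).** Consider a balanced, $\epsilon$-separated dataset, and let $\ell=Ln^{-1/6}$.

(i) There is $\chi_0=\chi_0(\epsilon)$ such that, if $\chi\ge\chi_0$, every maximizer $l^*$ of $A_l$ satisfies
$$l^*\asymp Ln^{-1/6},\qquad \chi\lesssim\min\Big((l^*)^2,\ \frac{L^3}{(l^*)^4}\Big).$$
The constants depend only on $\epsilon$.

(ii) If $\max_c\|\mu_c-\mu\|^2\ge\eta d$ for some $\eta>0$, then for all $1\le l<L$,
$$A_l\asymp\Big(1-\frac lL\Big)\frac{n^{-1}+l^2L^{-3}}{n^{-1/2}+l^3L^{-3}},\qquad \chi\asymp1+\min\Big(\ell^2,\frac{L^3}{\ell^4}\Big).$$
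The constants depend only on $\epsilon$, $\eta$ and $o$.

For data as in (ii), the contrast diverges exactly when $L^{3/2}\ll n\ll L^6$. The peak lies where the backward rate $(l/L)^3$ meets $n^{-1/2}$, the contribution of the diagonal to $\|K_l\|_F/n$. Its height is then of order $1/l^*$.

**Corollary 1 (Range of the equilibrium).** Fix $o\ge2$ and $\epsilon\le1/2$. Let $L\to\infty$ along balanced, $\epsilon$-separated datasets.

- If $\chi\to\infty$, then $1\ll l^*\ll L^{3/4}$. In that case $l^*\asymp L^{3/5}$ if and only if $n\asymp L^{12/5}$.
- For every sequence $1\ll\ell\ll L^{3/4}$, there are such datasets with $\chi\to\infty$ and $l^*\asymp\ell$.

## 5 Related work

The closest work is Lou et al. (2022), whose rates build on Hayou et al. (2019). Buchanan et al. (2021) approximate the propagation of angles in deep ReLU networks by an explicit rational function. Terjék and González-Sánchez (2025) show that the inverse cosine distance grows almost linearly with depth, and deduce spectral bounds for the full NTK with constants that depend on the dataset. Our coordinate $s$ in Appendix A is a multiple of that distance, extended to complex arguments. It is also the classical coordinate near a parabolic fixed point.

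At fixed depth, Bietti and Bach (2021) and Chen and Xu (2021) determine the decay of the eigenvalues and Taylor coefficients of ReLU kernels. Murray et al. (2023) relate such coefficients to the spectrum on a dataset, including the outlier caused by the constant term. Like Chen and Xu, we use the method of singularity analysis (Flajolet and Odlyzko, 1990). Liang and Tran-Bach (2022) interpret the coefficients through branching processes. To our knowledge, two-sided estimates uniform in degree, layer and depth were not available.

Cortes et al. (2012) stressed the effect of centering on kernel alignment. Shan and Bordelon (2021) and Atanasov et al. (2022) study how the full NTK aligns during training, mainly in linear or shallow networks.

## 6 Conclusion and Limitations

The kernels on which the EH is built do not single out the exponent $3/5$. With one output, they allow a peak of asymptotic relative height $\Lambda\approx2.95$ at any layer $1\ll l\ll L$, and no more. With several outputs, they produce a pronounced hierarchy on suitable separated data, but its location is set by the sample size.

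We take the width to infinity first, and treat ReLU networks without biases. The results carry over to training whenever the layer kernels keep their initial values. They neither prove nor refute the EH for finite networks that learn features. Most of our constants are not explicit, and the datasets that approach $\Lambda$ are artificial.

## Appendix A. Signal propagation in the complex plane

Throughout the appendices, let
$$H=L-1,\qquad m=l-1,\qquad j=H-m,\qquad \kappa=\frac{3\pi}{\sqrt2},\qquad \beta=\frac{3m^2}{2\kappa^2}=\frac{m^2}{3\pi^2}.$$
The backward kernel is $F_{m,H}=\prod_{i=m}^{H-1}g'\circ g_i=g_j'\circ g_m$. Thus $k_l=g_mF_{m,H}$ and $F_{0,H}=g_H'$.

The function $g$ is analytic outside $(-\infty,-1]\cup[1,\infty)$, and $g''(z)=1/(\pi\sqrt{1-z^2})$. Its Taylor coefficients sum to $1$. They are positive in degree $1$ and in all even degrees.

Put $s=s(z)=\kappa(1-z)^{-1/2}$, so that $s'=s^3/(2\kappa^2)$. Expanding $g''$ at $1$ and integrating twice gives
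$$g''=\frac{3s}{2\kappa^2}\big(1+O(|s|^{-2})\big),\qquad g'=1-\frac3s+O(|s|^{-3}),\qquad \frac{1-g}{1-z}=1-\frac2s+O(|s|^{-3}).\tag{4}$$
We compare $F_{m,H}$ with the explicit function
$$M_{m,H}=\Big(\frac{s+m}{s+H}\Big)^3,\qquad M_{m,H}'=\frac{3j\,s'\,(s+m)^2}{(s+H)^4}.$$
Let $\Delta=\{z:0<|1-z|<r,\ |\arg(1-z)|<2\pi/3\}$, where $r$ is a small absolute constant.

**Lemma 1 (Uniform expansion near 1).** We have $g(\Delta)\subset\Delta$. Uniformly over $z\in\Delta$, $i\ge0$ and $0\le m<H$, each of
$$g_i(z),\qquad \frac{s(g_i(z))}{s+i},\qquad \frac{F_{m,H}(z)}{M_{m,H}(z)},\qquad \frac{F_{m,H}'(z)}{M_{m,H}'(z)}$$
equals $1+O(1/|s|)$.

*Proof.* In the coordinate $s$, the set $\Delta$ is $\{|s|>\kappa/\sqrt r,\ |\arg s|<\pi/3\}$. By (4), $g$ acts as $s\mapsto s+1+O(1/|s|)$. For small $r$, the increment has real part at least $1/2$ and argument in $(-\pi/6,\pi/6)$, so the set is invariant.

The iterates $s_i=s(g_i(z))$ satisfy $|s_i|\ge\operatorname{Re}s_i\ge(|s|+i)/2$, and the same lower bound holds for $|s+i|$. Summing the increments gives $s_i=s+i+O(i/|s|)$. This proves the first two claims.

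By (4), $g'(g_i)=(s_i/s_{i+1})^3(1+O(|s_i|^{-2}))$. The product of these factors telescopes, and $\sum_i|s_i|^{-2}\lesssim1/|s|$. This proves the third claim.

Applying the third claim to $g_i'=F_{0,i}$ gives
$$\frac{F_{m,H}'}{F_{m,H}}=\sum_{i=m}^{H-1}\frac{g''(g_i)}{g'(g_i)}\,g_i'=3s'\sum_{i=m}^{H-1}\frac{1+O(1/|s|)}{(s+i)(s+i+1)}.$$
Without the errors, the last sum equals $j/((s+m)(s+H))$. The moduli of its terms add up to $O\big(j/((|s|+m)(|s|+H))\big)$, so its relative error is $O(1/|s|)$. This proves the last claim. ∎

We fix $r$ so small that all these errors have modulus at most $1/2$.

**Lemma 2 (Estimates inside the disc).**

(a) For fixed $c\in[0,1)$, with constants depending on $c$,
$$1-g_i(c)\asymp(i+1)^{-2},\qquad g_i'(c)\asymp(i+1)^{-3},\qquad F_{m,H}(c)\asymp(l/L)^3.$$

(b) For fixed $p\ge1$, $a_L(p)\asymp L^{-3}$, with constants depending on $p$.

(c) As $m\to\infty$, uniformly over $H>m$ and $|z|\le1/2$,
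$$k_l'(z)=(1+o(1))\,\frac{j\beta}{H}\,k_L'(z).$$

*Proof.* (a) The sequence $g_i(c)$ increases to $1$, so it enters $\Delta$. Apply Lemma 1 from that time on, and use $1/2\le g'\le1$ on $[0,1]$ for the earlier steps. The last estimate follows from $F_{m,H}=g_H'/g_m'$.

(b) For the upper bound, $p\,a_L(p)2^{1-p}\le g_H'(1/2)$. For the lower bound, write $g_H=g_{H-2}\circ g_2$ and expand the outer function at $g_2(0)$. All terms have nonnegative coefficients, so
$$a_L(p)\ge g_{H-2}'(g_2(0))\,[z^p]g_2,$$
where $[z^p]$ denotes the coefficient of $z^p$. Every coefficient of $g_2$ is positive, since $g_2$ dominates a positive multiple of $(1/\pi+z/2)^{2q}$ coefficientwise for each $q$. Now apply (a).

(c) Let $w=g_m(z)$. Then $|w|\le g_m(1/2)<1$ and $|1-w|\le2(1-g_m(0))$. Hence some fixed iterate maps the disc $|z|\le1/2$ to a compact subset of $\Delta$. The later increments of $s$ tend to $1$, so $\sigma=s(w)=m(1+o(1))$ uniformly. Since $k_l=w\,g_j'(w)$, Lemma 1 for $F_{0,j}$ at $w$ gives
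$$k_l'=k_L'\Big(1+\frac{w\,g_j''(w)}{g_j'(w)}\Big),\qquad \frac{w\,g_j''(w)}{g_j'(w)}=(1+o(1))\frac{3j\sigma^2}{2\kappa^2(\sigma+j)}=(1+o(1))\frac{j\beta}H.$$
Finally, $jm/H\ge1/2$, so $j\beta/H\to\infty$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

We first estimate the coefficients of $M_{m,H}$, and then transfer the estimate to the true kernels. Let
$$V_p=[z^p]M_{0,H},\qquad U_m(p)=\frac{j\,(m^2+p)}{\sqrt p\,(H^2+p)^2}.$$

**Lemma 3 (Model coefficients).** For $0\le m<H$ and $p\ge3$, we have $[z^p]M_{m,H}\asymp U_m(p)$ and
$$1-O(p^{-1/2})\le\frac{[z^p]M_{m,H}}{(j/H)(1+\beta/p)\,V_p}\le\rho+O(p^{-1/2}).$$

*Proof.* Put $\alpha=m/H$, $h=H/\kappa$ and $v=s/(s+H)=(1+h\sqrt{1-z})^{-1}$. Then $M_{m,H}=(\alpha+(1-\alpha)v)^3$. Expanding the cube shows that, up to an additive constant,
$$\frac{M_{m,H}}{1-\alpha}=v^3+\frac{3\alpha^2}2(2v-v^2)+3\alpha(2-\alpha)\Big(\frac{v^2}2-\frac{v^3}3\Big).\tag{5}$$

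We write each term as a Laplace transform in $\lambda=1-z$. The identities
$$v^q=\int_0^\infty\frac{t^{q-1}e^{-t}}{(q-1)!}\,e^{-th\sqrt\lambda}\,dt,\qquad e^{-u\sqrt\lambda}=\int_0^\infty e^{-\lambda\tau}\,\frac{u\,e^{-u^2/(4\tau)}}{2\sqrt\pi\,\tau^{3/2}}\,d\tau$$
show that $v^q$ is the transform of the density
$$\frac{h\,I_q}{2\sqrt\pi\,(q-1)!\,\tau^{3/2}},\qquad\text{where }\ I_q=\int_0^\infty t^qe^{-t-t^2/(4\xi)}\,dt,\quad \xi=\frac\tau{h^2}.$$
Let $\varphi(\tau)$ be the density of $v^3$. Integration by parts gives $qI_{q-1}=I_q+I_{q+1}/(2\xi)$. Taking $q=2$ and $q=3$, we find that

- $2v-v^2$ has density $\varphi/\xi$;
- $v^2/2-v^3/3$ has density $\varphi\,I_4/(6\xi I_3)$.

The ratio $I_4/I_3$ is the mean of $t$ under the weight $t^3e^{-t-t^2/(4\xi)}$. Removing the decreasing factor $e^{-t}$ can only increase this mean, so $I_4/I_3\le\frac32\sqrt{\pi\xi}$. The density of the last term of (5) therefore lies between $0$ and
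$$\frac{3\sqrt\pi}2\,\frac{\alpha}{\sqrt\xi}\,\varphi\le\sqrt{\frac{3\pi}8}\Big(1+\frac{3\alpha^2}{2\xi}\Big)\varphi.$$

Note that $3\alpha^2/(2\xi)=\beta/\tau$. Extracting the coefficient of $z^p$ amounts to integrating the density against $e^{-\tau}\tau^p/p!$. Hence, with $T\sim\mathrm{Gamma}(p+1)$, we have $V_p=\mathbb E\varphi(T)$ and
$$1\le\frac{[z^p]M_{m,H}}{(j/H)\,\mathbb E[\varphi(T)(1+\beta/T)]}\le\rho.\tag{6}$$

Since $I_3\asymp\min(1,\xi^2)$, we have $\varphi(\tau)\asymp H\sqrt\tau/(H^2+\tau)^2$. In particular,
$$\varphi(\tau)/\varphi(p)\lesssim(\tau/p)^{1/2}+(p/\tau)^{3/2},$$
and $\varphi(\tau)\asymp\varphi(p)$ on $[p/2,2p]$. For $p\ge3$, it follows that $\mathbb E\varphi(T)$, $\mathbb E[\varphi(T)p/T]$ and $(\mathbb E\varphi(T)^2)^{1/2}$ are all of order $\varphi(p)$. With (6), this proves the first claim.

Finally, $\mathbb E(p/T-1)^2=1/(p-1)$. By Cauchy–Schwarz, $\mathbb E[\varphi(T)p/T]=V_p(1+O(p^{-1/2}))$. With (6), this proves the second claim. ∎

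**Lemma 4 (Uniform transfer).** Let $H\ge2$, $0\le m<H$ and $p\ge3$. If $R$ is either $F_{m,H}'$ or $g_mF_{m,H}'$, then
$$\Big|\frac1p[z^{p-1}]R-[z^p]M_{m,H}\Big|\lesssim\Big(\frac{\log p}{\sqrt p}+\frac{\mathbf 1_{\{m=0\}}}{H^4}\Big)U_m(p).$$

*Proof.* Let $E=R-M_{m,H}'$. By Cauchy's formula for $E'$, the left side is at most a constant times
$$p^{-2}\int_{|z|=1-1/p}|E'(z)|\,|dz|.\tag{7}$$
We split the circle according to $t=|1-z|\ge1/p$.

*The arc $t<r/2$.* The disc of radius $t/4$ around $z$ lies in $\Delta$, where $|E|\lesssim|M_{m,H}'|/|s|$ by Lemma 1. Cauchy's estimate gives
$$|E'(z)|\lesssim\frac{j}{t^2}\,\frac{m^2+1/t}{(H^2+1/t)^2}\le\frac{p^{3/2}U_m(p)}{t}.$$
The second inequality uses that $(m^2+u)/(H^2+u)$ increases in $u$, and that $H^2+p\le pt\,(H^2+1/t)$. This arc contributes $O(p^{-1/2}\log p)\,U_m(p)$ to (7).

*The arc $t\ge r/2$.* Here $|s|\asymp1$ and $|\arg s|<\pi/4$, so
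$$|M_{m,H}''|\lesssim j(m+1)^2H^{-4}\lesssim p^{3/2}U_m(p).\tag{8}$$
The second inequality is checked separately for $p\le H^2$ and $p\ge H^2$.

The constant and linear coefficients of $g$ are positive, so $|g(z)|\le r_1$ on this arc for an absolute $r_1<1$. Fix a real $r_2\in(r_1,1)\cap\Delta$. If a power series $G$ has nonnegative coefficients, then its first three derivatives are $O(G'(r_2))$ on the disc of radius $r_1$.

If $m\ge1$, then $F_{m,H}=G\circ g$ with $G=F_{m-1,H-1}$, and Lemma 1 gives $G'(r_2)\lesssim jm^2H^{-4}$. Since $|g_m|$, $|g_m'|$ and $|g'|$ are at most $1$ on the unit disc,
$$|R'|\lesssim jm^2H^{-4}(1+|g''|).$$
The integral of $|g''|$ over the circle is bounded. By (8), the arc contributes $O(p^{-1/2})\,U_m(p)$ to (7).

If $m=0$, then $R$ is $g_H''$ or $zg_H''$. Write $g_H=G\circ g$ with $G=g_{H-1}$, so that $G'(r_2)\lesssim H^{-3}$. Then
$$|R'|\lesssim H^{-3}(1+|g''|+|g'''|)\lesssim H^{-3}|1+z|^{-3/2}.$$
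The arc contributes $O(H^{-3}p^{-3/2})=O(p^{-2}+H^{-4})\,U_0(p)$ to (7). ∎

*Proof of Theorem 1.* The claims about $a_l(0)=g_m(0)F_{m,H}(0)$ follow from Lemma 2(a), since $g_m(0)\ge1/\pi$ for $m\ge1$. For $p\ge1$, the identity $a_1(p)=p\,a_L(p)$ and the bound $jl/L\ge1/2$ give
$$b_l(p)=\frac jL\Big(1+\frac{l^2}{3\pi^2p}\Big)a_1(p),\qquad a_L(p)\lesssim\frac{b_l(p)}l.\tag{9}$$
In particular $a_1(p)\asymp b_1(p)$.

*Large degrees.* Since $k_l'=k_L'+g_mF_{m,H}'$, we have
$$\frac1p[z^{p-1}](g_mF_{m,H}')=a_l(p)-a_L(p).$$
Lemmas 3 and 4 now give, as $p\to\infty$ and uniformly in $m$ and $H$,
$$a_1(p)=V_p\big(1+o(1)+O(H^{-4})\big),\tag{10}$$
$$1-o(1)\le\frac{a_l(p)-a_L(p)}{(j/H)(1+\beta/p)V_p}\le\rho+o(1)\qquad(1\le m<H).\tag{11}$$

By (10), $a_1(p)\lesssim V_p$. For the reverse bound, use $g_H'=g'F_{1,H}$ and $g'(0)=1/2$. Lemmas 3 and 4, with $R=F_{1,H}'$, show that for large $p$,
$$a_1(p)=[z^{p-1}]g_H'\ge\tfrac12[z^{p-1}]F_{1,H}\gtrsim U_1(p-1)\asymp U_0(p)\asymp V_p.$$
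Thus $a_1(p)\asymp V_p$. Together with (9) and (11), this proves (i) for all $p$ above an absolute threshold. Given $\delta$, the relations (9)–(11) also prove (ii) once both $p$ and $l$ exceed a threshold that depends on $\delta$.

*Bounded degrees.* Finitely many $p$ remain, so constants may now depend on $p$. Lemma 2(b) gives the estimate of $a_L(p)$. On $|z|=1/2$ we have $|k_L'|\le g_H'(1/2)\lesssim a_L(p)$. Lemma 2(c) and Cauchy's formula therefore give
$$a_l(p)=(1+o(1))\frac{j\beta}H\,a_L(p)=(1+o(1))\,b_l(p)$$
as $l\to\infty$, uniformly in $L>l$. This completes (ii), and proves (i) for large $l$.

For bounded $l$, we have $b_l(p)\asymp L^{-3}$, and
$$L^{-3}\lesssim a_L(p)\le a_l(p)\le2^pk_l(1/2)\lesssim L^{-3}.$$
This completes (i). ∎

### B.2 Proof of Theorem 2

**Parts (i) and (ii).** Let $P=CK_1C$ and $P'=\frac{l^2}{3\pi^2}CK_LC$. Both matrices are positive semidefinite, so
$$\|P\|_F^2+\|P'\|_F^2\le\|P+P'\|_F^2\le(\|P\|_F+\|P'\|_F)^2.$$
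The Frobenius norm is monotone on the positive semidefinite cone, and $CK_lC=CK_l^\circ C$. By (3), $A_l$ is therefore within a factor $c_+/c_-$ of
$$\frac{\|P\|_F\,A_1+\|P'\|_F\,A_L}{\|P+P'\|_F}.$$
This proves (i). By Cauchy–Schwarz the fraction is at most $\sqrt{A_1^2+A_L^2}$, which proves (ii).

**Part (iii).** It remains to construct the datasets. Let $m\to\infty$ with $m/H\to0$. One configuration of inputs will determine the numerators in (2), and another will determine the denominators.

*Step 1: numerators.* Fix $D\ge4$ and a smooth, even, nonzero function $\zeta$ supported in the unit ball of $\mathbb R^D$. The signed measure $\nu(du)=\sin(\omega u_1)\zeta(u)\,du$ has total mass zero. For $q=1,2,3$, the Fourier transform of the Riesz kernel (Stein, 1970, Chapter V) gives
$$E_q:=\iint\frac{\nu(du)\,\nu(du')}{|u-u'|^q}=c_D\,2^{-q}\,\frac{\Gamma((D-q)/2)}{\Gamma(q/2)}\int|\hat\nu(\xi)|^2|\xi|^{q-D}\,d\xi,$$
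where $c_D>0$ does not depend on $q$.

Since $\hat\zeta$ decays rapidly, the last integral is asymptotic to a constant times $\omega^{q-D}$ as $\omega\to\infty$, and this constant does not depend on $q$. Letting $\omega\to\infty$ and then $D\to\infty$, we obtain
$$\frac{E_2}{\sqrt{E_1E_3}}\longrightarrow\sqrt{\Gamma(1/2)\,\Gamma(3/2)}=\sqrt{\pi/2}.$$
Given $\delta>0$, we can therefore fix $D$ and $\omega$ so that
$$\gamma:=2+\frac{\sqrt3\,E_2}{\sqrt{E_1E_3}}\ge2\rho-\delta.$$

Let $\tau=\sqrt{3E_1/E_3}$ and $t=3\pi/(\tau m)$. Map the unit ball to the input sphere by
$$u\mapsto\sqrt d\,\big(tu,\sqrt{1-t^2|u|^2},0,\dots,0\big).$$
The correlation $c$ of the images of $u\ne u'$ satisfies $s(c)=(1+o(1))\,m\sigma$ uniformly, where $\sigma=\tau/|u-u'|$. Let $c_0=1-r/2$. Lemma 1 gives
$$\frac{H^3}{m^3}\,k_l(c)\to(1+\sigma)^3,\qquad \frac{H^3}{m^3}\,k_1(c)\to\sigma^3,\qquad \frac{H^3}{m^3}\,\beta\,\big(k_L(c)-k_L(c_0)\big)\to3\sigma.$$
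For the last limit, integrate $dk_L/ds=2\kappa^2(s+H)^{-3}(1+O(1/s))$. By the same estimates, all three quantities are $O((1+\sigma)^3)$, which is integrable because $D\ge4$.

Let $Q_i=\iint k_i(c)\,d\nu\,d\nu$. Constants integrate to zero, so dominated convergence gives
$$\frac{H^3}{m^3}\,(Q_l,\ Q_1,\ \beta Q_L)\to\big(3\tau E_1+3\tau^2E_2+\tau^3E_3,\ \ \tau^3E_3,\ \ 3\tau E_1\big).$$
By the choice of $\tau$, both $Q_l/Q_1$ and $Q_l/(\beta Q_L)$ tend to $\gamma$.

*Step 2: denominators.* Take two clusters of $n_0$ inputs each, with correlation $1/2$ within a cluster and $0$ across clusters. Put $\lambda_i=1-k_i(1/2)$ and $\delta_i=k_i(1/2)-k_i(0)$. Apart from the eigenvalue $0$ on constants, the centered kernel matrix of layer $i$ has the eigenvalue $\lambda_i$ with multiplicity $2n_0-2$, and the simple eigenvalue $\lambda_i+n_0\delta_i$. Its Frobenius norm $S_i$ thus satisfies
$$S_i^2=(2n_0-2)\lambda_i^2+(\lambda_i+n_0\delta_i)^2.$$
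By Lemma 2,
$$\lambda_1\to1,\qquad\lambda_l\to1,\qquad\beta\lambda_L\to0,\qquad\delta_l\sim\beta\delta_L\asymp m^2H^{-3},\qquad\delta_1=o(\delta_l).$$
Choose $n_0=\lceil2/\delta_l^2\rceil$. Then $S_1\sim\beta S_L\sim\sqrt{2n_0}$ and $S_l\sim\sqrt2\,S_1$.

*Step 3: the dataset.* Fix $l$ and $L$, and take $d$ large enough to hold both configurations. Choose equally many points with labels $+1$ and $-1$, whose empirical measures approximate the normalized positive and negative parts of the image of $\nu$. The kernels are continuous. Hence the three quadratic forms $Y^TK_iY$, for $i\in\{1,l,L\}$, can be made arbitrarily close to $Q_i$ after division by a common factor.

Now add $2J$ copies of each input from Step 2, half with each label. The labels sum to zero, and the copies cancel in every numerator. As $J\to\infty$, the empirical measure of the inputs tends to that of Step 2, so $\|CK_iC\|_F/(2J)\to S_i$. A small perturbation then makes the inputs distinct.

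The ratios $A_l/A_1$ and $A_l/A_L$ can therefore be made arbitrarily close to $Q_lS_1/(Q_1S_l)$ and $Q_lS_L/(Q_LS_l)$. Both of these tend to $\gamma/\sqrt2\ge\Lambda-\delta$. Since $\delta$ is arbitrary, this and (ii) prove (iii). ∎

### B.3 Proof of Theorem 3

Let $\tilde y_i=y_i-\mathbf 1/o\in\mathbb R^o$. In the rest of the appendix, set
$$Q_l=\frac1{n^2}\sum_{i,i'}(K_l)_{ii'}\langle\tilde y_i,\tilde y_{i'}\rangle,\qquad S_l=\frac{\|K_l\|_F}n.$$
Splitting $\mathbb R^o$ into the constants and their orthogonal complement gives
$$\|C(K_l\otimes I_o)C\|_F^2=\|C_nK_lC_n\|_F^2+(o-1)\|K_l\|_F^2,$$
where $C_n$ is the centering matrix on $\mathbb R^n$. Since $\|\tilde Y\|^2=n(1-1/o)$, we obtain
$$A_l\asymp\frac{Q_l}{\sqrt o\,S_l}.\tag{12}$$

We have $Q_l=\sum_pa_l(p)q_p$, where
$$q_p=\frac1{n^2}\sum_{i,i'}(x_i\cdot x_{i'}/d)^p\langle\tilde y_i,\tilde y_{i'}\rangle\in[0,1].$$
Balance gives $q_0=0$. By Theorem 1,
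$$Q_L\le Q_1,\qquad Q_l\asymp(1-l/L)(Q_1+l^2Q_L)\quad(l<L).\tag{13}$$

For $l\ge2$, we have $S_l\ge a_l(0)\gtrsim(l/L)^3$. Also $S_l\gtrsim S_1$: this follows from (3) when $l\le L/2$, and from $S_1\le1$ otherwise. Thus
$$S_l\gtrsim S_1+(l/L)^3\ge S_1^{1/3}(l/L)^2\qquad(2\le l\le L).\tag{14}$$
Relations (12)–(14) give $A_L\lesssim A_1$.

By Theorem 1, $a_L(p)\lesssim p^{-1/2}L^{-3}$. For every real $P>0$, it follows that
$$Q_L\le\sum_{1\le p\le P}a_L(p)+\frac{Q_1}P\lesssim\frac{\sqrt P}{L^3}+\frac{Q_1}P.$$
The choice $P=(L^3Q_1)^{2/3}$ gives $Q_L\lesssim Q_1^{1/3}L^{-2}$. With (13) and (14),
$$\frac{Q_l}{S_l}\lesssim\frac{Q_1}{S_1}+\Big(\frac{Q_1}{S_1}\Big)^{1/3}.$$
Cauchy–Schwarz gives $Q_1\le S_1$, so (12) yields $A_l\lesssim A_1^{1/3}$. Optimality of the exponent is proved in Section B.5. ∎

### B.4 Proof of Theorem 4

Constants may now depend on $\epsilon$. The functions $F_{m,H}$ are nonnegative and nondecreasing on $[-1,1]$. For $c\in[-1,1-\epsilon]$, Lemma 2(a) therefore gives
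$$|k_l(c)|\lesssim(l/L)^3,\qquad|k_L(c)-k_L(0)|\lesssim L^{-3}.$$
On the diagonal, $k_l(1)=1$ and $1-k_L(0)\lesssim L^{-2}$. Subtracting the constant $k_L(0)$ does not change $Q_L$. Hence
$$Q_1=\frac{1-1/o}n+O(L^{-3}),\qquad Q_L\lesssim\frac1{nL^2}+\frac1{L^3},\qquad S_l\lesssim\frac1{\sqrt n}+\frac{l^3}{L^3}=\frac{\ell^3+l^3}{L^3}.\tag{15}$$
For $l\ge2$ the last bound is two-sided, by (14) and $S_l\ge n^{-1/2}$.

**Part (i).** For $2\le l<L$, define
$$\psi(l)=\Big(1-\frac lL\Big)\frac{L^3l^2}{\ell^3+l^3}.$$
By (13)–(15),
$$Q_L\,\psi(l)\lesssim\frac{Q_l}{S_l}\lesssim Q_L\,\psi(l)+\frac{Q_1}{S_1}.$$
If $\chi_0$ is large, then $l^*\notin\{1,L\}$, and the first term on the right dominates at $l^*$. Consequently,
$$\psi(l^*)\gtrsim\max_l\psi(l),\qquad\chi\lesssim\psi(l^*)\,S_1\,\frac{Q_L}{Q_1}.\tag{16}$$

If $\ell<1$, then $\psi\le L^3$ and $S_1\lesssim L^{-3}$, so $\chi\lesssim1$. A large $\chi_0$ excludes this case, and hence $1\le\ell\le L$.

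At the layer $l_1=\max(2,\lfloor\ell/2\rfloor)$ we have $\psi(l_1)\asymp L^3/\ell$. At every layer,
$$\psi(l)\le\frac{L^3}\ell\min\Big(\frac{l^2}{\ell^2},\frac\ell l\Big).$$
Thus (16) gives $l^*\asymp\ell$ and $\chi\lesssim\ell^2Q_L/Q_1\le\ell^2$.

It remains to prove $\chi\lesssim L^3/\ell^4$. If $n$ is below a small constant times $L^3$, then (15) gives $Q_1\gtrsim1/n$, and so
$$Q_L/Q_1\lesssim L^{-2}+nL^{-3}.$$
For larger $n$, the same bound follows from $Q_L\le Q_1$. Since $n=L^6/\ell^6$, we obtain $\chi\lesssim1+L^3/\ell^4$. The term $1$ can be dropped when $\chi_0$ is large.

**Part (ii).** Constants may now also depend on $\eta$ and $o$. We have
$$q_1=\frac1{o^2d}\sum_c\|\mu_c-\mu\|^2\gtrsim1,$$
so $S_1\ge Q_1\ge Q_L\ge a_L(1)q_1\gtrsim L^{-3}$. With (15), this gives
$$Q_1+l^2Q_L\asymp n^{-1}+l^2L^{-3},\qquad S_l\asymp n^{-1/2}+l^3L^{-3}$$
for all $1\le l<L$. The formula for $A_l$ follows from (12) and (13).

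The upper bound on $\chi$ follows from (i). The lower bound is trivial if $\ell<1$. Otherwise, since $A_L\lesssim A_1$,
$$\chi\gtrsim\frac{A_{l_1}}{A_1}\gtrsim\frac{\ell^2L^{-3}}{n^{-1}+L^{-3}}\asymp\min\Big(\ell^2,\frac{L^3}{\ell^4}\Big).\qquad∎$$

### B.5 Proof of Corollary 1 and optimality in Theorem 3

The first assertion of the corollary follows from Theorem 4(i).

For the second, choose a multiple $n$ of $o$ with $n\asymp(L/\ell)^6$, and let $d=n+o$. Index an orthonormal basis of $\mathbb R^d$ as $e_c$ and $e_{c,i}$, where $c\le o$ and $i\le n/o$. Give the label $c$ to the input
$$x_{c,i}=\sqrt{d/2}\,(e_c+e_{c,i}).$$
This dataset is balanced and $1/2$-separated, and $\|\mu_c-\mu\|^2\ge d/4$. For $1\ll\ell\ll L^{3/4}$, Theorem 4(ii) gives $\chi\to\infty$. Theorem 4(i) then gives $l^*\asymp\ell$.

Finally, take $1\ll\ell\le\sqrt L$ in this example. Theorem 4(ii) gives $A_1\asymp\ell^{-3}\to0$ and $\max_lA_l\asymp\ell^{-1}$. The exponent $1/3$ in Theorem 3 therefore cannot be increased. ∎
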